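\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}

\title{The Long-Run Cost of Model Predictive Path Integral Control Can
Diverge with the Sample Count on Stable Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

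\begin{abstract}
We ask whether the long-run average cost of Model Predictive Path
Integral (MPPI) control on a stable linear plant approaches the LQR cost
as the sample count $M$ grows and the temperature vanishes. We consider
positive definite quadratic costs with the Riccati terminal weight,
nondegenerate Gaussian process noise, and one unclipped update per step
with a fixed Gaussian sampling covariance. The warm start is either
bounded or the standard shift.
The answer can be no. For every planning horizon and every bounded range
of temperatures, we construct an open-loop stable plant with four states
and two inputs on which the long-run cost is $\Theta(\log M)$, although
infinite-sample MPPI is stable at every temperature. With enough samples,
MPPI is then worse than applying no control.
We also characterize when a global, all-time practical exponential
stability bound holds with constants independent of $M$. This happens
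exactly when a deterministic trust-region MPC loop is globally
exponentially stable, and in that case the LQR cost is recovered at
vanishing temperature. For bounded warm starts, every stable plant meets
the criterion once the planning horizon exceeds an explicit threshold.
Thus the horizon, which has no effect on exact MPC in this setting, can
decide whether additional samples lead to the optimal cost or to an
unbounded one.
\end{abstract}

% -------------------------------------------------------
\section{Introduction}
% -------------------------------------------------------

Model Predictive Path Integral (MPPI) control~\cite{williams} perturbs a
nominal input sequence with $M$ random samples and moves to their
cost-weighted average. At any fixed state, this average converges as
$M\to\infty$. The sample count is therefore usually treated as a pure
computational resource, to be made as large as the hardware allows.

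Yoon and Kim~\cite{yoonkim} study MPPI on Linear Time-Invariant (LTI)
plants, with the terminal cost given by the discrete algebraic Riccati
equation (DARE). Exact MPC then equals LQR for every planning horizon.
Their certificate covers a finite operating window, and it approaches the
stochastic LQR bound as $M\to\infty$ and the temperature $\lambda\to0$.

A deployed controller fixes $M$ first and then runs indefinitely. If the
plant is open-loop stable, its long-run average cost is finite for every
$M$. \emph{Does this cost converge to the LQR cost, and does the planning
horizon remain irrelevant?} We show that both answers can be negative.

\subsection{Prior Work and the Remaining Gap}

\textbf{Finite-sample closed-loop guarantees.}
The analysis of~\cite{yoonkim} and its nonlinear
extension~\cite{yoonkim2} are localized to a compact set and a finite
time. Lei, Ne\v{s}i\'c and Pu~\cite{lei} prove semi-global practical
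recurrence for deterministic nonlinear plants with bounded inputs,
given a long horizon, a low temperature and enough samples. These results
do not determine the long-run cost under Gaussian noise, which drives the
state out of every compact set.

\textbf{The infinite-sample loop.}
Yi et al.~\cite{yi} analyze the infinite-sample update for quadratic
costs. Ito, Honda and Wasa~\cite{ito} show that the resulting linear loop
fails on exponentially unstable plants when exploration is too small,
and~\cite{hidden} redesigns the warm start to stabilize it. Pan et
al.~\cite{pan} show that unstable rollouts make sampling exponentially
expensive in the horizon. In our examples, both the plant and the
infinite-sample loop are stable.

\textbf{The reach of $M$ samples.}
It is well known that $M$ Gaussian samples reach about $\sqrt{2\log M}$
standard deviations. This scale underlies freezing in the random energy
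model~\cite{derrida}, progress rates of evolution
strategies~\cite{beyer}, and the sample size of importance
sampling~\cite{chatterjee}. It also appears in the MPPI bounds of Fiedler
and Borghi~\cite{fiedler}. Our one-step lemmas are versions of this
principle that hold uniformly over the state space.

\textbf{Saturation and metastability.}
A loop that is stable at every constant gain can oscillate under
saturation, as counterexamples to the Kalman conjecture
show~\cite{heath}. The existence of an oscillation does not settle the
long-run cost, since one must also compare the rates of entering and
leaving it. We make this comparison in the spirit of Freidlin and
Wentzell~\cite{fw}.

\textbf{The remaining question.}
To our knowledge, earlier work neither decides whether the large-sample
and long-time limits of MPPI commute on stable plants, nor characterizes
global stability bounds that are uniform in $M$.

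\subsection{Contributions}

Under the assumptions of Section~\ref{sec:problem}, we prove the
following.
\begin{enumerate}
\item \textbf{Exact criterion (Theorem~\ref{thm:criterion}):}
A practical exponential stability bound holds for all initial
conditions, times and sample counts if and only if a deterministic
trust-region loop is globally exponentially stable. At vanishing
temperature, this condition implies convergence of the long-run cost to
the LQR cost.

\item \textbf{Explicit horizon threshold (Corollary~\ref{cor:horizon}):}
For a stable plant and a bounded warm start, the criterion holds whenever
$N\ge2\kappa\log\kappa$, where $\kappa$ is computed from an open-loop
Lyapunov equation.

\item \textbf{Divergence with the sample count
(Theorem~\ref{thm:diverge}):}
For every horizon and bounded temperature range, there is a stable plant
on which the long-run cost is $\Theta(\log M)$, although the
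infinite-sample loop is stable at every temperature. One plant serves for
both the bounded and the shifted warm start.
\end{enumerate}

The mechanism is as follows. At distance $\sqrt{\log M}$ from the origin,
MPPI behaves like MPC with a bound on the size of its update. Such a
controller can sustain a large oscillation. Additional samples make it
rarer to fall into the oscillation, but they also enlarge it and make it
harder to leave. We construct plants on which the last two effects
dominate.

% -------------------------------------------------------
\section{Problem Formulation}\label{sec:problem}
% -------------------------------------------------------

The plant is
\begin{equation}\label{eq:system}
x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, and i.i.d.\
$w_k\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$. Write
$\|x\|_X^2=x^\top Xx$ and $d=mN$. A plan
$U=(u_0,\dots,u_{N-1})\in\R^d$ with noise-free predictions $\hat x_i$,
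$\hat x_0=x$, has cost
\[
J(x,U)=\sum_{i=0}^{N-1}\bigl(\|\hat x_i\|_Q^2+\|u_i\|_R^2\bigr)
+\|\hat x_N\|_P^2 .
\]

\begin{assumption}[DARE Terminal Cost]\label{ass:dare}
$(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $P$ is the stabilizing
solution of
\[
P=Q+A^\top PA-K^\top\bar RK,
\]
where $\bar R=R+B^\top PB$ and $K=\bar R^{-1}B^\top PA$.
\end{assumption}

Completing the square gives
\begin{equation}\label{eq:square}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u+Kx\|_{\bar R}^2,
\end{equation}
and hence
\begin{equation}\label{eq:J}
\begin{aligned}
J(x,U)-\|x\|_P^2
&=\sum_{i=0}^{N-1}\|u_i+K\hat x_i\|_{\bar R}^2\\
&=\|U-U^*(x)\|_H^2 .
\end{aligned}
\end{equation}
Here $H\succ0$, the optimizer $U^*$ is linear, and $S_0U^*(x)=-Kx$, where
$S_0$ extracts the first input block.

Given perturbations $\cE_1,\dots,\cE_M$ and a vector $a\in\R^d$, define
\begin{equation}\label{eq:D}
D_M(a)=\sum_{j=1}^M\omega_j\cE_j,\qquad
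\omega_j=\frac{e^{-\|\cE_j-a\|_H^2/\lambda}}
{\sum_i e^{-\|\cE_i-a\|_H^2/\lambda}},
\end{equation}
and let $\mu_M(a)=\E D_M(a)$. By~\eqref{eq:J}, MPPI with nominal sequence
$\bar U_k$ and temperature $\lambda>0$ is
\begin{equation}\label{eq:mppi}
\begin{gathered}
a_k=U^*(x_k)-\bar U_k,\qquad D_k=D_M(a_k),\\
U_k=\bar U_k+D_k,\qquad u_k=S_0U_k .
\end{gathered}
\end{equation}
Let $\cF_k$ be the history before the samples of step $k$ are drawn.

\begin{assumption}[MPPI Sampling]\label{ass:sampling}
At step $k$, the $M\ge2$ perturbations are i.i.d.\ $\mathcal N(0,\Sigma)$
with $\Sigma=I_N\otimes\Sigma_\epsilon$ and a fixed
$\Sigma_\epsilon\succ0$. The perturbations, $w_k$ and $\cF_k$ are
independent.
\end{assumption}

\begin{assumption}[Warm Start]\label{ass:warm}
$\bar U_{k+1}=\cS U_k+v_{k+1}$, where $v_k$ is $\cF_k$-measurable and
$\|v_k\|\le\bar v$ for a constant $\bar v$ independent of $M$. Either
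$\cS=0$ (\emph{bounded warm start}), or
$\cS(u_0,\dots,u_{N-1})=(u_1,\dots,u_{N-1},0)$ (\emph{shifted warm
start}).
\end{assumption}

\begin{remark}
The case $\cS=0$ covers every rule that keeps the nominal sequence in a
fixed compact set, as in~\cite{yoonkim}. The shift with $v_k=0$ is the
rule in~\cite{ito}. Unlike~\cite{yoonkim}, we do not clip the applied
input, because a fixed clipping level would by itself exclude the LQR
cost.
\end{remark}

The closed-loop state is $z_k=(x_k,\bar U_k)$, with $z_0$ deterministic.
The \emph{infinite-sample loop} replaces $D_k$ by $\Gamma a_k$, where
$\Gamma=(H+\frac\lambda2\Sigma^{-1})^{-1}H$~\cite{yi,yoonkim}. We call it
stable if the resulting linear map of $z_k$ is Schur.

Our object of study is the long-run cost
\[
\cJ_M=\limsup_{T\to\infty}\frac1T\sum_{k<T}
\E\bigl[\|x_k\|_Q^2+\|u_k\|_R^2\bigr].
\]
If $\sup_k\E\|x_k\|^2<\infty$, then~\eqref{eq:square} telescopes to
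\begin{equation}\label{eq:excess}
\cJ_M=\tr(P\Sigma_w)+\limsup_{T\to\infty}\frac1T\sum_{k<T}
\E\|S_0(D_k-a_k)\|_{\bar R}^2 .
\end{equation}
The first term is the LQR cost.

% -------------------------------------------------------
\section{Main Results}
% -------------------------------------------------------

We first approximate one MPPI update on the whole state space. We then
derive the stability criterion and the horizon threshold, and finally
construct the divergent examples.

\subsection{Global Approximation of the Finite-Sample Update}

Let $r_M$ be the expected maximum of $M$ independent standard normal
variables. We use the classical expansion~\cite[\S28.6]{cramer}
\begin{equation}\label{eq:rM}
r_M^2=2\log M-\log\log M+O(1).
\end{equation}

\begin{definition}[Trust-Region Step]
For $r,\lambda\ge0$, let $\Phi_{r,\lambda}(a)$ minimize
\[
\phi(D)=\|D-a\|_H^2+\tfrac\lambda2\|D\|_{\Sigma^{-1}}^2
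\quad\text{over}\quad\|D\|_{\Sigma^{-1}}\le r .
\]
\end{definition}

This is a proximal map for the inner product of $H$. It is therefore
$1$-Lipschitz in $\|\cdot\|_H$. It also satisfies
$\Phi_{r,\lambda}(0)=0$ and $\Phi_{r,\lambda}(ra)=r\Phi_{1,\lambda}(a)$.
For $r>0$, the Lagrange conditions give
\begin{equation}\label{eq:lagrange}
\Phi_{r,\lambda}(a)=(H+\nu\Sigma^{-1})^{-1}Ha
\end{equation}
for some $\nu\ge\lambda/2$, with $\nu=\lambda/2$ if the constraint is
inactive. Strong convexity gives, for every feasible $D$,
\begin{equation}\label{eq:growth}
\phi(D)\ge\phi(\Phi_{r,\lambda}(a))+\|D-\Phi_{r,\lambda}(a)\|_H^2 .
\end{equation}

\begin{lemma}[Mean Update]\label{lem:mean}
There is an absolute constant $C_*$ such that, for all $M\ge2$,
$\lambda>0$ and $a\in\R^d$, with $\Phi=\Phi_{r_M,\lambda}(a)$,
\[
\|\mu_M(a)-\Phi\|_H^2\le2\,\tr(H\Sigma)
+C_*\lambda\log\bigl(2+\|\Phi\|_{\Sigma^{-1}}\bigr).
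\]
\end{lemma}

\begin{proof}
Change coordinates so that $\Sigma=I$, and write $\mu=\mu_M(a)$. For a
probability vector $\omega'$ depending on the samples, put
$\mathrm{Ent}(\omega')=\sum_j\omega_j'\log(M\omega_j')$ and
\[
F(\omega')=\E\Bigl[\sum_j\omega_j'\|\cE_j-a\|_H^2
+\lambda\,\mathrm{Ent}(\omega')\Bigr].
\]
By the Gibbs variational principle, the weights $\omega$
in~\eqref{eq:D} minimize $F$.

\textit{Lower bound.}
The same principle gives
\[
\sum_j\omega_j\mu^\top\cE_j\le\mathrm{Ent}(\omega)
+\log\frac1M\sum_je^{\mu^\top\cE_j}.
\]
Taking expectations and using Jensen's inequality, we obtain
$\E\,\mathrm{Ent}(\omega)\ge\|\mu\|^2/2$. This is the selection-bias
argument of Russo and Zou~\cite{russo}. Thus $F(\omega)\ge\phi(\mu)$.
Moreover $\|\mu\|^2\le\E\max_j\mu^\top\cE_j=r_M\|\mu\|$, so $\mu$ is
feasible. By~\eqref{eq:growth},
\[
F(\omega)\ge\phi(\Phi)+\|\mu-\Phi\|_H^2 .
\]

\textit{Upper bound.}
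Write $\Phi=te$ with $t\ge0$ and $\|e\|=1$. Since $r_1=0$, there are
$1\le j<M$ and $p\in[0,1]$ with $t=pr_j+(1-p)r_{j+1}$. Independently of
the samples, draw a uniform subset of indices, of size $j$ with
probability $p$ and of size $j+1$ otherwise. Select the sample in this
subset with the largest component along $e$. Let $\omega'$ be the
selection probabilities given the samples. Each is at most $(j+1)/M$, so
$\mathrm{Ent}(\omega')\le\log(j+1)$.

The selected sample has mean $\Phi$. Its component orthogonal to $e$ is
standard normal and independent of its component along $e$. A maximum of
independent standard normals has variance at most $1$ by the Gaussian
Poincar\'e inequality, and $0\le r_{j+1}-r_j\le r_2<1$. The covariance of
the selected sample is therefore at most $2I$, and
\[
F(\omega')\le\phi(\Phi)+2\,\tr H
+\lambda\bigl(\log(j+1)-t^2/2\bigr).
\]
By~\eqref{eq:rM}, $\log(j+1)-r_j^2/2\le C_*\log(2+r_j)$ for all $j\ge1$.
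Since $r_j\le t$ and $F(\omega)\le F(\omega')$, the claim follows.
\end{proof}

\begin{lemma}[Uniform Fluctuation Bound]\label{lem:noise}
For all $M\ge2$, $\lambda>0$ and $a\in\R^d$,
\[
\E\exp\Bigl(\tfrac18\|D_M(a)-\mu_M(a)\|_{\Sigma^{-1}}^2\Bigr)
\le3\cdot2^{d/2}.
\]
\end{lemma}

\begin{proof}
Take $\Sigma=I$ and write $\mu=\mu_M(a)$. We use the standard
exponential-race representation of the weights. Let
$c(\epsilon)=\|\epsilon-a\|_H^2/\lambda$ and $X_j=\log\tau_j+c(\cE_j)$,
where the $\tau_j$ are independent unit exponentials. Given the samples,
the index $j^*$ of the smallest $X_j$ equals $j$ with probability
$\omega_j$. By Jensen's inequality, it suffices to prove the bound with
$\cE_{j^*}$ in place of $D_M(a)$.

Let $Y$ be the second smallest $X_j$, and let $\Psi(t)=\Prob(X_1<t)$.
Given $Y=t$, the vector $\cE_{j^*}$ has the law $\pi_t$ of $\cE_1$
conditioned on $X_1<t$. Its density relative to $\mathcal N(0,I)$ is
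$(1-\exp(-e^{t-c(\epsilon)}))/\Psi(t)$. This is log-concave in
$\epsilon$, because $s\mapsto\log(1-\exp(-e^s))$ is concave and
increasing.

By the Brascamp--Lieb inequality~\cite{bl}, a density $e^{-V}$ with
$\nabla^2V\succeq I$ has covariance at most $I$. Applying this to all
exponential tilts of $\pi_t$ gives
\begin{equation}\label{eq:mgf}
\int e^{v^\top(\epsilon-m_t)}\,d\pi_t\le e^{\|v\|^2/2},
\qquad v\in\R^d,
\end{equation}
where $m_t$ is the mean of $\pi_t$. Averaging over
$v\sim\mathcal N(0,I/2)$ yields
\begin{equation}\label{eq:within}
\E\bigl[e^{\|\cE_{j^*}-m_Y\|^2/4}\mid Y\bigr]\le2^{d/2}.
\end{equation}

For $t<t'$ we have $\pi_t\le(\Psi(t')/\Psi(t))\,\pi_{t'}$. Jensen's
inequality and~\eqref{eq:mgf} at $t'$, with $v=m_t-m_{t'}$, then give
\[
\|m_t-m_{t'}\|^2\le2\log\bigl(\Psi(t')/\Psi(t)\bigr).
\]
The variable $-\log\Psi(Y)$ is the second largest of $M$ independent unit
exponentials, so it has the law of $\sum_{j=2}^M\tau_j/j$~\cite{renyi}.
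Let $Y'$ be an independent copy of $Y$ and
$Z=\log\Psi(Y)-\log\Psi(Y')$. Since $\mu=\E m_{Y'}$,
\[
\E e^{\|m_Y-\mu\|^2/4}\le\E e^{|Z|/2}
\le2\prod_{j\ge2}\Bigl(1-\frac1{4j^2}\Bigr)^{-1}=\frac{3\pi}4 .
\]
Combine this with~\eqref{eq:within} and
$\|x+x'\|^2\le2\|x\|^2+2\|x'\|^2$.
\end{proof}

\subsection{Closed-Loop Stability Uniformly in the Sample Count}

Let the temperature be $\lambda_M>0$, with
$\lambda_M\to\lambda_0\in[0,\infty)$. Define
\[
\begin{gathered}
f_r(x,\bar U)=(Ax+BS_0U,\ \cS U),\\
U=\bar U+\Phi_{r,\lambda_0}(U^*(x)-\bar U).
\end{gathered}
\]
These maps fix the origin, share a Lipschitz constant $\Lambda$, and
satisfy $f_r(rz)=rf_1(z)$. We call $f_1$ the \emph{trust-region loop}. It
is globally exponentially stable (GES) if $\|f_1^k(z)\|\le c\rho^k\|z\|$
for some $c>0$, $\rho\in(0,1)$ and all $z,k$. For a random vector, write
$\|X\|_{L^4}=(\E\|X\|^4)^{1/4}$.

\begin{lemma}[Finite-Step Tracking]\label{lem:track}
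Under Assumptions~\ref{ass:dare}--\ref{ass:warm}, for each $j\ge1$ and
$\varepsilon>0$ there are $C$ and $M_0$ such that, for all $M\ge M_0$,
$k\ge0$ and $z_0$,
\[
\|z_{k+j}-f_{r_M}^j(z_k)\|_{L^4}\le\varepsilon\|z_k\|_{L^4}+C .
\]
\end{lemma}

\begin{proof}
Apply~\eqref{eq:growth} at each of the temperatures $\lambda_M,\lambda_0$
to the minimizer for the other, and add. Since
$\|\Phi_{r,\lambda}(a)\|_H\le\|a\|_H$, this gives
\[
\|\Phi_{r,\lambda_M}(a)-\Phi_{r,\lambda_0}(a)\|^2
\le C|\lambda_M-\lambda_0|\,\|a\|^2 .
\]
Together with Lemmas~\ref{lem:mean} and~\ref{lem:noise}, we obtain
\begin{equation}\label{eq:L4}
\begin{aligned}
&\|D_M(a)-\Phi_{r_M,\lambda_0}(a)\|_{L^4}\\
&\quad\le C\sqrt{\log(2+\|a\|)}+C\sqrt{|\lambda_M-\lambda_0|}\,\|a\| .
\end{aligned}
\end{equation}
For large $M$, the right side is at most
$\varepsilon\|a\|+C_\varepsilon$. The vector $a_k$ is linear in $z_k$,
and $w_k,v_{k+1}$ are bounded in $L^4$. Conditioning on $\cF_k$ therefore
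proves the case $j=1$. In particular, for large $M$,
\begin{equation}\label{eq:crude}
\|z_{k+1}\|_{L^4}\le(\Lambda+1)\|z_k\|_{L^4}+C .
\end{equation}
For general $j$, the tracking error is at most
$\sum_{i<j}\Lambda^{j-1-i}\|z_{k+i+1}-f_{r_M}(z_{k+i})\|$. Apply the case
$j=1$ with a smaller $\varepsilon$, and then~\eqref{eq:crude}.
\end{proof}

\begin{theorem}[Criterion for Sample-Uniform Stability]
\label{thm:criterion}
Suppose Assumptions~\ref{ass:dare}--\ref{ass:warm} hold and
$\lambda_M\to\lambda_0\in[0,\infty)$.

\textbf{(i) Bounded floor.}
If $f_1$ is GES, there are $c,\gamma>0$ and $\rho\in(0,1)$ such that
\begin{equation}\label{eq:uniform}
\E\|z_k\|\le\|z_k\|_{L^4}\le c\rho^k\|z_0\|+\gamma
\end{equation}
for all $M\ge2$, $k\ge0$ and $z_0$. If also $\lambda_0=0$, then
$\cJ_M\to\tr(P\Sigma_w)$.

\textbf{(ii) Growing floor.}
If $f_1$ is not GES, then for every $c>0$ and $\rho\in(0,1)$ there is
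$\delta>0$ with the following property. For all large $M$, some $z_0$ and
$k$ satisfy
\[
\E\|z_k\|\ge c\rho^k\|z_0\|+\delta\sqrt{\log M}.
\]
\end{theorem}

\begin{proof}
\textit{Proof of~\eqref{eq:uniform}.}
By scaling, every $f_r$ with $r>0$ is GES with the same constants. Choose
$j$ with $\|f_r^j(z)\|\le\|z\|/4$ for all $z$. Lemma~\ref{lem:track} with
$\varepsilon=1/4$ gives
$\|z_{k+j}\|_{L^4}\le\frac12\|z_k\|_{L^4}+C$ for large $M$.
With~\eqref{eq:crude}, this proves~\eqref{eq:uniform} for large $M$.

Letting $r\to0$ shows that the linear map $f_0$ is Schur. For each of the
finitely many remaining $M$, the difference $z_{k+1}-f_0(z_k)$ is bounded
in $L^4$, because $\|D_k\|\le\max_j\|\cE_j\|$. Enlarging the constants
covers these $M$.

\textit{Convergence of the cost.}
Let $\lambda_0=0$ and $e_M(a)=\E\|D_M(a)-a\|^2$. For $\delta>0$, split
the samples according to whether $\|\cE_j-a\|_H\le2\delta$. This gives
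\[
\|D_M(a)-a\|_H\le2\delta+e^{-3\delta^2/\lambda_M}
\frac{\sum_j\|\cE_j-a\|_H}{\#\{j:\|\cE_j-a\|_H\le\delta\}} .
\]
As $M\to\infty$, the ratio is bounded in probability, uniformly for $a$
in a bounded set. Hence $D_M(a)-a\to0$ in probability, uniformly on such
sets. By~\eqref{eq:L4}, $\|D_M(a)-a\|_{L^4}\le C(1+\|a\|)$. It follows
that $e_M\to0$ uniformly on bounded sets and $e_M(a)\le C(1+\|a\|^2)$.
By~\eqref{eq:uniform}, for every $b\ge1$,
\[
\limsup_{k\to\infty}\E\,e_M(a_k)\le\sup_{\|a\|\le b}e_M(a)+C/b^2 .
\]
Let $M\to\infty$, then $b\to\infty$, and use~\eqref{eq:excess}.

\textit{Proof of (ii).}
There are $\zeta$, $k$ and $\delta>0$ with
$\|f_1^k(\zeta)\|\ge c\rho^k\|\zeta\|+3\delta$. Take $z_0=r_M\zeta$ and
apply Lemma~\ref{lem:track} with $\varepsilon\|\zeta\|\le\delta$. Then
$\E\|z_k\|\ge c\rho^k\|z_0\|+2\delta r_M-C$, and~\eqref{eq:rM} concludes
the proof.
\end{proof}

\begin{remark}
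The proof shows that the criterion forces $A$ to be Schur. When $\cS=0$,
the Lipschitz map $f_1$ takes values in $\{\bar U=0\}$, so it suffices to
test GES on that subspace. There $f_1$ is MPC under the input energy
constraint $\sum_i\|u_i\|^2_{\Sigma_\epsilon^{-1}}\le1$.
\end{remark}

\subsection{Explicit Horizon Requirement}

\begin{corollary}[Horizon for LQR Recovery]\label{cor:horizon}
Suppose Assumptions~\ref{ass:dare}--\ref{ass:warm} hold with $\cS=0$, and
$A$ is Schur. Let $P_L=Q+A^\top P_LA$ and
$\kappa=\lambda_{\max}(Q^{-1}P_L)$. If
\[
N\ge2\kappa\log\kappa,
\]
then $f_1$ is GES for every $\Sigma_\epsilon\succ0$ and $\lambda_0\ge0$.
Consequently~\eqref{eq:uniform} holds, and $\cJ_M\to\tr(P\Sigma_w)$
whenever $\lambda_M\to0$.
\end{corollary}

\begin{proof}
We adapt the long-horizon argument of~\cite{grimm,tuna} to the energy
constraint. Let $W(x)$ be the minimum of
$J(x,U)+\frac{\lambda_0}2\|U\|_{\Sigma^{-1}}^2$ over
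$\|U\|_{\Sigma^{-1}}\le1$. We have
$Q\preceq P\preceq P_L\preceq\kappa Q$. Thus zero input costs at most
$\kappa\|x\|_Q^2$ over any horizon, and
$\|x\|_Q^2\le W(x)\le\kappa\|x\|_Q^2$.

By~\eqref{eq:lagrange}, the optimal plan also solves the unconstrained
problem with input weight $R+\nu\Sigma_\epsilon^{-1}$. Let $c_i$ be its
cost-to-go in that problem from stage $i$. The principle of optimality
gives $c_i\le\kappa\|\hat x_i\|_Q^2$. Hence
$c_{i+1}\le c_i-\|\hat x_i\|_Q^2\le(1-1/\kappa)c_i$, and
\[
\|\hat x_N\|_Q^2\le c_N\le\kappa e^{-N/\kappa}\|x\|_Q^2
\le\|x\|_Q^2/\kappa .
\]
The shifted plan, padded with zero, is feasible at $\hat x_1$. Since
$Q+A^\top PA-P\preceq P_L-Q\preceq(\kappa-1)Q$,
\[
\begin{aligned}
W(\hat x_1)&\le W(x)-\|x\|_Q^2+(\kappa-1)\|\hat x_N\|_Q^2\\
&\le W(x)-\|x\|_Q^2/\kappa\le(1-\kappa^{-2})W(x).
\end{aligned}
\]
So $f_1$ is GES, and Theorem~\ref{thm:criterion} applies.
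\end{proof}

\subsection{Divergence of the Long-Run Cost}

Theorem~\ref{thm:criterion}(ii) concerns distant initial conditions and
does not determine the long-run cost. We now construct plants that are
driven far from the origin from every initial condition. The next lemma
lets us prescribe the LQR gain.

\begin{lemma}[Realizing a Gain as an LQR Gain]\label{lem:realize}
Let $A_0,B_0,K_0\in\R^{2\times2}$, with $A_0$ and $A_c=A_0-B_0K_0$ Schur.
There are $A_1,B_1$, $Q\succ0$ and $R\succ0$ such that
\[
A=\begin{pmatrix}A_0&0\\A_1&0\end{pmatrix},\qquad
B=\begin{pmatrix}B_0\\B_1\end{pmatrix}
\]
satisfy Assumption~\ref{ass:dare} with $K=(K_0\ \ 0)$ and $\bar R=I$.
\end{lemma}

\begin{proof}
Let $X\succ0$ solve $X-A_c^\top XA_c=I+K_0^\top K_0$. For small
$\alpha>0$, set $P=\diag(\alpha X,I)$, $R=\alpha I$, and
\[
\begin{aligned}
B_1&=(I-\alpha I-\alpha B_0^\top XB_0)^{1/2},\\
A_1&=B_1^{-1}(K_0-\alpha B_0^\top XA_0).
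\end{aligned}
\]
Then $R+B^\top PB=I$, $B^\top PA=K$, and $A-BK$ is Schur. The DARE holds
with
\[
\begin{aligned}
Q&=P-(A-BK)^\top P(A-BK)-K^\top RK\\
&=\diag(\alpha I-Z^\top Z,\ I),
\end{aligned}
\]
where $Z=A_1-B_1K_0=O(\alpha)$. Hence $Q\succ0$ for small $\alpha$.
\end{proof}

\begin{theorem}[Divergence with the Sample Count]\label{thm:diverge}
Fix $N\ge1$, $\bar\lambda>0$, a positive definite
$\Sigma_w\in\R^{4\times4}$, and $\Sigma_\epsilon=I_2$. There is a problem
$(A,B,Q,R)$ with $n=4$, $m=2$ and $A$ Schur that satisfies
Assumption~\ref{ass:dare} and has the following properties under
Assumptions~\ref{ass:sampling}--\ref{ass:warm}, for both choices
of~$\cS$.

\textbf{(i) Infinitely many samples.}
The infinite-sample loop is stable for every $\lambda>0$.

\textbf{(ii) Finitely many samples.}
For each $\bar v$ there are $c,C,M_0>0$ such that, for all $M\ge M_0$,
$\lambda\in(0,\bar\lambda]$ and $z_0$,
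\begin{equation}\label{eq:far}
\Prob\bigl(\|x_k\|^2\ge\log M\bigr)\ge1-\frac1M
\quad\text{for all }k\ge M^C,
\end{equation}
and
\begin{equation}\label{eq:logM}
c\log M\le\cJ_M\le C\log M .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step 1: The plant.}
Let $K_0=\diag(1,2)$ and $G=\diag(\beta,-1)$. For
$e=(\cos\varphi,\sin\varphi)$, put
\[
p(\varphi)=\frac{e^\top Ge}{\|K_0e\|}
=\frac{\beta\cos^2\varphi-\sin^2\varphi}{\sqrt{1+3\sin^2\varphi}} .
\]
At $\beta=1$, the sum $p(\varphi)+p(\varphi+\pi/2)$ equals
\[
\cos2\varphi\,\bigl[(1+3\sin^2\varphi)^{-1/2}
-(1+3\cos^2\varphi)^{-1/2}\bigr],
\]
which is positive almost everywhere. By continuity, we can fix
$\beta\in(0,1)$ such that $p$ has mean $\bar p>0$ over a period. Note
that $\tr\,G<0$. The negative trace will make linear feedback damp a slow
rotation, while $\bar p>0$ will make normalized feedback excite it.

Let $\mathsf R_\theta$ be the rotation by a small angle $\theta>0$, let
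$q\in[1-\theta^2,1)$, and set
\[
A_0=q\,\mathsf R_\theta,\qquad B_0=-\theta^2A_0GK_0^{-1}.
\]
In Steps 1--3, the constants in $O(\cdot)$ depend only on $N$ and
$\beta$. We take $\theta$ small in terms of $N$, $\beta$ and
$\bar\lambda$. The pole radius $q$ is chosen last.

We claim that, for $0\le s\le N\theta^2$ and any complex matrix
$Z=O(\theta)$,
\begin{equation}\label{eq:schur}
A_0\bigl(I+s(G+Z)\bigr)\ \text{is Schur}.
\end{equation}
Divide this matrix by $q$ and write it in a unitary eigenbasis of
$\mathsf R_\theta$. Its off-diagonal entries are $O(s)$, and its diagonal
entries are
\[
m_\pm=e^{\pm\mathrm i\theta}\bigl(1-s(1-\beta)/2+O(s\theta)\bigr).
\]
An eigenvalue $\varpi$ satisfies $(\varpi-m_+)(\varpi-m_-)=O(s^2)$. Since
$|m_+-m_-|\ge\theta$, it lies within $O(s^2/\theta)=O(s\theta)$ of $m_+$
or $m_-$. So $|\varpi|\le1$ for small $\theta$, which
proves~\eqref{eq:schur}.

In particular, $A_0-B_0K_0=A_0(I+\theta^2G)$ is Schur. Take $(A,B,Q,R)$
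from Lemma~\ref{lem:realize}, and let $y$ denote the first two
coordinates of $x$. In~\eqref{eq:J}, we have
$K\hat x_i=K_0A_0^iy+O(\theta^2)U$. Therefore
\begin{equation}\label{eq:HU}
H=I+O(\theta^2),\qquad U^*(x)=-(\mathbf K+O(\theta))\,y,
\end{equation}
where $\mathbf K$ stacks $N$ copies of $K_0$. Uniformly in $\nu\ge0$,
\begin{equation}\label{eq:ridge}
(H+\nu I)^{-1}H=\frac{I+O(\theta^2)}{1+\nu}.
\end{equation}

\textit{Step 2: Proof of (i).}
Let $\nu=\lambda/2$. Suppose that the infinite-sample loop has an
eigenvector $(x,\bar U)$ with eigenvalue $|\varpi|\ge1$. The updated plan
$U$ satisfies $\varpi\bar U=\cS U$, so
\[
\bigl(I-\varpi^{-1}(I-\Gamma)\cS\bigr)U=\Gamma U^*(x).
\]
By~\eqref{eq:ridge} and $\cS^N=0$, the matrix on the left has inverse
\[
\sum_{i<N}\Bigl(\frac{\nu}{(1+\nu)\varpi}\Bigr)^i\cS^i+O(\theta^2).
\]
Thus $\|U\|=O(\|y\|)$. If $y=0$, the whole eigenvector would vanish, so
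$y\ne0$. Now $\varpi y=A_0y+B_0S_0U$ gives $\varpi=1+O(\theta)$.
Substituting this back,
\[
S_0U=-\frac{\varsigma}{1+\nu}\bigl(K_0+O(\theta)\bigr)y,
\]
where $\varsigma=1$ if $\cS=0$, and
$\varsigma=\sum_{i<N}(\nu/(1+\nu))^i\in[1,N]$ for the shift. Hence
$\varpi$ is an eigenvalue of a matrix of the form~\eqref{eq:schur} with
$s=\varsigma\theta^2/(1+\nu)$. This is a contradiction.

\textit{Step 3: Outward drift at scale $r_M$.}
Write $r=r_M$ and $\zeta_k=y_k/r$, and define
\[
\xi_k=\frac{\bar v+\|D_k-\Phi_{r,\lambda}(a_k)\|+\|w_k\|}{r},\quad
\Xi_k=\sum_{j=0}^{2N}\xi_{k-j}.
\]
For $j\ge N$, Assumption~\ref{ass:warm} gives
\begin{equation}\label{eq:unroll}
U_j=\sum_{i<N}\cS^i(D_{j-i}+v_{j-i}),
\end{equation}
and $\|D_j\|+\bar v\le r(1+\xi_j)$ for all $j$. Let $k\ge2N$ and
$0\le i<N$. It follows that $U_{k-i}/r$, $\bar U_{k-i}/r$ and
$\zeta_{k-i}-A_0^{-i}\zeta_k$ are all $O(1+\Xi_k)$.

Suppose that $\|\zeta_k\|\ge1/\theta$. By~\eqref{eq:HU},
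\[
a_{k-i}/r=-\mathbf K\zeta_k+O(\theta\|\zeta_k\|)+O(\Xi_k).
\]
If $\|a\|\ge2+\bar\lambda$, then~\eqref{eq:lagrange}
and~\eqref{eq:ridge} show that the unit constraint is active and that
$\Phi_{1,\lambda}(a)=a/\|a\|+O(\theta^2)$. Apply this to the sum of the
first two terms above, and handle the third by Lipschitz continuity. We
obtain
\[
D_{k-i}/r=-\frac{\mathbf K\zeta_k}{\sqrt N\|K_0\zeta_k\|}
+O(\theta+\Xi_k).
\]
Put $\sigma=N^{-1/2}$ if $\cS=0$, and $\sigma=N^{1/2}$ for the shift.
By~\eqref{eq:unroll},
\begin{equation}\label{eq:g}
\begin{gathered}
\zeta_{k+1}=g(\zeta_k)+O(\theta^3+\Xi_k),\\
g(\zeta)=A_0\bigl(\zeta+\sigma\theta^2G\zeta/\|K_0\zeta\|\bigr).
\end{gathered}
\end{equation}

As in the method of averaging, we correct the radius by a periodic term.
Let $\chi$ be a $2\pi$-periodic function with $\chi'=\bar p-p$, and set
\[
h(\zeta)=\|\zeta\|+\sigma\theta\min\{1,\|\zeta\|\}\,\chi(\arg\zeta).
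\]
For small $\theta$, the function $h$ is $2$-Lipschitz and
$|h(\zeta)-\|\zeta\||\le1$. If $\|\zeta\|\ge1/\theta$ and
$\varphi=\arg\zeta$, then
\[
\begin{aligned}
\|g(\zeta)\|&\ge q\bigl(\|\zeta\|+\sigma\theta^2p(\varphi)\bigr)\ge1,\\
\arg g(\zeta)&=\varphi+\theta+O(\theta^2).
\end{aligned}
\]
Expanding $\chi$ and using $1-q\le\theta^2$, we get
\[
h(g(\zeta))\ge qh(\zeta)+\sigma\theta^2\bar p-O(\theta^3).
\]
Now fix $\theta$, small enough for both values of $\sigma$. Write
$h_k=h(\zeta_k)$, $b=1+1/\theta$ and $\eta=\sigma\theta^2\bar p/8$.
By~\eqref{eq:g}, for $k\ge2N$,
\begin{equation}\label{eq:drift}
h_k\ge b\ \Longrightarrow\ h_{k+1}\ge qh_k+4\eta-C_1\Xi_k .
\end{equation}
The positive constants $b,\eta,C_1$ do not depend on $q$, $M$, $\lambda$
or~$\bar v$.

\textit{Step 4: Choice of the pole radius.}
Let $c_0=\min\{1/24,\,1/(12\|\Sigma_w\|)\}$. Lemma~\ref{lem:mean} gives
$\|\mu_M(a)-\Phi_{r,\lambda}(a)\|^2\le C\log(2+r)$ for all $a$ and
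$\lambda\le\bar\lambda$. With Lemma~\ref{lem:noise}, it follows that
\begin{equation}\label{eq:xi}
\E\bigl[e^{c_0r^2\xi_k^2}\mid\cF_k\bigr]\le e^{o(r^2)}
\qquad(M\to\infty).
\end{equation}
The right side is deterministic, and uniform in $k$, $z_0$ and
$\lambda\le\bar\lambda$. Define
\[
\delta=\min\Bigl\{1,\frac{\eta}{C_1(2N+1)}\Bigr\},\qquad
b'=4^N(b+4N+3),
\]
and $c_1=b'^2/\lambda_{\min}(\Sigma_w)$. Choose an integer $\ell\ge6N+2$
with $c_0\ell\delta^2/2\ge c_1+4$. Finally, choose $q$ so close to $1$
that $(1-q)(b+4\ell\eta)\le\eta$ for both choices of $\cS$. This fixes
the plant. By~\eqref{eq:drift}, for $k\ge2N$ and any $t$ with
$b\le t\le\min\{h_k,\,b+4\ell\eta\}$,
\begin{equation}\label{eq:climb}
h_{k+1}\ge t+3\eta-C_1\Xi_k .
\end{equation}

Call a time $k$ \emph{high} if $h_k\ge b+\ell\eta$. In the next two
steps, consider the block of times $k_0,\dots,k_0+\ell-1$, where
$k_0\ge2N$.

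\textit{Step 5: Probability of leaving.}
Call the block \emph{calm} if $C_1\sum_{j<\ell}\Xi_{k_0+j}\le\ell\eta$.
Suppose that the block is calm and $k_0$ is high. The numbers
\[
t_i=b+\ell\eta+3i\eta-C_1\sum_{j<i}\Xi_{k_0+j},\qquad0\le i\le\ell,
\]
lie in $[b,b+4\ell\eta]$. Induction with~\eqref{eq:climb} gives
$h_{k_0+i}\ge t_i$. Hence $k_0+\ell$ is high.

If the block is not calm, then
$\sum_{j=k_0-2N}^{k_0+\ell-1}\xi_j>\ell\delta$. This sum has at most
$2\ell$ terms, so the sum of their squares exceeds $\ell\delta^2/2$.
By~\eqref{eq:xi} and Markov's inequality, for large $M$,
\begin{equation}\label{eq:exit}
\Prob(\text{the block is not calm})\le e^{-(c_1+3)r^2}.
\end{equation}

\textit{Step 6: Probability of entering.}
Let $k_1=k_0+N$, and consider three successive events:
\begin{enumerate}
\item[(a)] $\|D_j\|+\bar v\le2r$ for $k_0\le j\le k_1$;
\item[(b)] $\|\zeta_{k_1+1}\|\ge b'$;
\item[(c)] $\xi_j\le\delta$ for $k_1<j<k_0+\ell$.
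\end{enumerate}
By~\eqref{eq:xi}, for large $M$, event (a) has probability at least $1/2$
given $\cF_{k_0}$, and (c) has probability at least $1/2$ given
$\cF_{k_1+1}$. Condition on $\cF_{k_1}$ and the samples of step $k_1$.
Event (b) then occurs whenever the planar part of $w_{k_1}$ has component
at least $b'r$ along $A_0y_{k_1}+B_0u_{k_1}$ (along any fixed direction
if this vector is zero). For large $M$, this Gaussian tail is at least
$4e^{-c_1r^2}$.

On the three events, \eqref{eq:unroll} gives $\|u_j\|\le2Nr$ for
$k_1<j<k_0+\ell$. Since $\|B_0\|\le1$ and $q\ge1/2$, these $j$ satisfy
\[
\|\zeta_{j+1}\|\ge\tfrac12\|\zeta_j\|-(2N+1).
\]
At time $k_2=k_1+1+2N$, we thus have $\|\zeta_{k_2}\|\ge b+1$, and so
$h_{k_2}\ge b$. At least $\ell/2$ steps of the block remain, and each has
$C_1\Xi_j\le\eta$. By~\eqref{eq:climb}, $h_{k_2+i}\ge b+2i\eta$ up to
time $k_0+\ell$. Therefore, whatever the history,
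\begin{equation}\label{eq:entry}
\Prob(k_0+\ell\text{ is high}\mid\cF_{k_0})\ge e^{-c_1r^2}.
\end{equation}

\textit{Step 7: Proof of (ii).}
Let $L=\lceil e^{(c_1+1)r^2}\rceil$ and $k\ge L\ell+2N$. Divide the
$L\ell$ steps before $k$ into $L$ blocks. If some block ends at a high
time and all blocks are calm, then $k$ is high. By~\eqref{eq:entry},
\eqref{eq:exit} and~\eqref{eq:rM}, for large $M$,
\[
\Prob(k\text{ is not high})\le\exp(-e^{r^2})+2e^{-2r^2}\le1/M .
\]
At a high time, $\|x_k\|^2\ge r^2\ge\log M$. Also $L\ell+2N\le M^C$. This
proves~\eqref{eq:far}, and the lower bound in~\eqref{eq:logM} follows
from $Q\succ0$. For the upper bound, \eqref{eq:unroll},
Lemma~\ref{lem:noise} and $\|\mu_M\|\le r$ give $\E\|u_k\|^2\le Cr^2$ for
$k\ge N$. Since $A$ is Schur, $\limsup_k\E\|x_k\|^2\le Cr^2$ as well.
\end{proof}

\begin{remark}[Role of the Planning Horizon]
Fix a plant from Theorem~\ref{thm:diverge}, a bounded warm start, and any
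temperatures $\lambda_M\to0$. At the horizon $N$ of that theorem,
$\cJ_M\to\infty$. In particular, $\cJ_M$ eventually exceeds the cost
$\tr(P_L\Sigma_w)$ of zero input. At every horizon of at least
$2\kappa\log\kappa$, the same plant has $\cJ_M\to\tr(P\Sigma_w)$. Exact
MPC applies $u=-Kx$ in both cases.
\end{remark}

\begin{remark}[Scope]
The plant depends on $N$, $\bar\lambda$ and $\Sigma_w$, and it is lightly
damped. The result is asymptotic in $M$. We have not optimized $M_0$ or
the exponent in~\eqref{eq:far}, and we make no claim about the sample
counts and run times used in practice.
\end{remark}

% -------------------------------------------------------
\section{Worked Example}
% -------------------------------------------------------

We illustrate the criterion with an example that can be checked by hand;
no simulations were run. Take $N=1$, $R=\Sigma_\epsilon=I_2$,
$Q=\diag(4.869,\,0.271,\,5)$, and
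\[
A=0.9\begin{pmatrix}0&1&0\\1&0&0\\-1&0&0\end{pmatrix},\qquad
B=\begin{pmatrix}1&0\\0&2\\0&1\end{pmatrix}.
\]
The open-loop poles are $0$ and $\pm0.9$. The DARE gives
$P=\diag(9,1,5)$, $H=10I_2$, and $-Kx=(-0.81x_2,\ 0.27x_1)$.

\textbf{Infinite-sample loop.}
With zero nominal input, the feedback is $-gKx$, where
$g=20/(20+\lambda)$. The nonzero closed-loop poles have square
$0.81(1-0.9g)(1+0.6g)\in(0,0.81]$. The loop is therefore stable at every
temperature.

\textbf{Trust-region loop.}
The input is now the projection of $-gKx$ onto the unit disc. For
$\lambda_0\le2$, the first two coordinates have the periodic orbit
\[
\bigl(\tfrac{80}{19},0\bigr)\xrightarrow{\,u=(0,1)\,}
\bigl(0,\tfrac{110}{19}\bigr)\xrightarrow{\,u=(-1,0)\,}
\bigl(\tfrac{80}{19},0\bigr).
\]
LQR deliberately enlarges $x_2$ in order to reduce the expensive state
$x_3$, expecting to cancel most of $x_2$ at the next step. The limited
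update carries out most of the first move but only a small part of the
second. By Theorem~\ref{thm:criterion}(ii), any global bound with fixed
decay constants needs a floor of order at least $\sqrt{\log M}$. We do
not claim that the long-run cost diverges for this particular plant.

% -------------------------------------------------------
\section{Conclusion}
% -------------------------------------------------------

With a fixed Gaussian sampling covariance and the DARE terminal cost, the
large-sample and long-time limits of MPPI need not commute. At every
planning horizon, the long-run cost can grow like $\log M$ even though
the plant and the infinite-sample loop at every temperature are stable.
Global exponential stability of the trust-region loop is necessary and
sufficient for a global stability bound that is uniform in $M$. At
vanishing temperature it also guarantees recovery of the LQR cost. For
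stable plants with bounded warm starts, a horizon of $2\kappa\log\kappa$
ensures this condition.

% -------------------------------------------------------
\section{Future Work}
% -------------------------------------------------------

First, Corollary~\ref{cor:horizon} is proved only for bounded warm
starts. We do not know whether a long horizon also suffices for the
shift, or whether the order $\kappa\log\kappa$ is necessary.

Second, when the trust-region loop has several attractors, the long-run
cost should depend on which one is hardest to leave. A necessary and
sufficient condition for convergence of the cost is likely to require the
exact large-deviation rate of the MPPI update.

Third, our construction uses two inputs. It remains open whether a
single-input plant can have both properties in
Theorem~\ref{thm:diverge}.

\end{document}
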